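# One Sinkhorn Iteration Suffices: Sharp Convergence Thresholds for Entropic Gromov–Wasserstein Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for the Entropic Gromov–Wasserstein (EGW) problem linearize the objective and pass the resulting entropic optimal transport (EOT) problem to Sinkhorn's algorithm. Implementations often run a fixed number $n$ of warm-started Sinkhorn iterations, whereas existing guarantees prescribe an inner accuracy and leave an error floor. We determine when the implemented scheme converges. Let $\varepsilon$ be the regularization, $L$ a bound on the cost, and $m$ a covering number of one space, which never exceeds its number of points. For arbitrary costs, Averaged Mirror Descent (AMD) converges to an exact stationary point, with squared residual $O(1/J)$ after $J$ steps, whenever its step satisfies $\alpha\lesssim\min\{\varepsilon/L,\ n\varepsilon^2/(Lm)^2\}$. In particular, $n=1$ suffices with a constant step. For costs of conditionally negative type, classical Mirror Descent (MD) converges when $n\gtrsim Lm^2/\varepsilon$. Both thresholds are sharp up to absolute constants. We also give a step rule that contains no problem parameter, and prove that MD converges to a cycle of length at most two for every cost. The main tool is a tracking inequality for Sinkhorn's algorithm that does not involve its contraction rate.

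## 1. Introduction

Entropic regularization turns optimal transport into a matrix scaling problem, which Sinkhorn's algorithm solves by normalizing rows and columns in turn [5]. The Gromov–Wasserstein problem [17] aligns distributions on different spaces and has a nonconvex quadratic objective. Its entropic version is usually solved by MD [18, 22], which repeatedly takes the current gradient as the cost of a new EOT problem.

Houry, Feydy and Vialard [10] proved that MD is a descent method for costs of conditionally negative type (CNT), and observed oscillations for other costs. Dual gradient methods with convergence guarantees were developed in [20, 21]. Marks, Rioux and Passeggeri [16] introduced AMD and proved an $O(1/J)$ bound for arbitrary costs, with a step of order $\varepsilon/L$. They observed cycles of length two for MD, and left its behavior for arbitrary costs open.

These analyses treat Sinkhorn's algorithm as an oracle of given accuracy. A fixed accuracy leaves an error term that does not decay with $J$, and removing it requires ever more accurate inner solves. Practice is different. The experiments in [10] use a fixed number of inner iterations. Houry, Genans, Feydy and Vialard [11] prove complexity bounds under inner tolerances, but report that a single warm-started update is stable. For the unregularized problem, there are methods with vanishing inner tolerances [14], and single-loop methods that either relax the marginals [13] or adapt their steps to recover them [24]. None of these results covers the standard EGW iteration with a fixed inner budget.

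We therefore ask: (1) how many warm-started Sinkhorn iterations per step are needed for exact convergence, and (2) what does MD do when the cost is arbitrary? A direct approach to (1) would use the linear convergence of Sinkhorn's algorithm [8]. Its worst-case rate is $1-e^{-\Theta(L/\varepsilon)}$, so this approach requires an exponentially large budget or an exponentially small step. Polynomial rates are known under regularity assumptions on the marginals [4].

We answer (1) up to absolute constants, without such assumptions. Theorems 3 and 5 give sufficient conditions, and Theorem 7 shows that they cannot be weakened. The failure can occur for planar point clouds with squared Euclidean costs, even when the stationary point is unique and exact MD finds it. Theorem 6 answers (2): a cycle of length two is the only way in which MD can fail to converge.

The mechanism is that errors which Sinkhorn's algorithm corrects slowly displace little mass. Proposition 1 expresses this as Lipschitz stability of the EOT plan in its marginal, with a constant linear in $m$. The general stability bounds known to us have exponential constants [3] or are of Hölder type [7]. The idea of analyzing a nonconvex single-loop method through a dual error bound appears in Zhang and Luo [25], for a proximal augmented Lagrangian method.

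## 2. Optimal transport and Gromov–Wasserstein problems

**Gromov–Wasserstein problems.** Let $\mu_0,\mu_1$ be positive probability vectors on $N_0$ and $N_1$ points, with kernels $\kappa_0,\kappa_1$. We regard $N_0\times N_1$ matrices also as vectors of length $k=N_0N_1$. Write $\Delta_k$ for the simplex, $\mathcal K$ for the set of couplings, and $V$ for the matrices with zero row and column sums. Up to a constant, the EGW problem is to minimize
$$F(x)=\tfrac12x^{\mathsf T}Mx-\varepsilon\mathsf H(x),\qquad x\in\mathcal K.$$
Here $\mathsf H$ is Shannon's entropy, and $M$ is the symmetric part of the matrix with entries $2|\kappa_0(i,i')-\kappa_1(l,l')|^p$. Our convergence proofs do not use this particular form of $M$. Set
$$L=\max\{\|M\|_{\max},\varepsilon\},\qquad \lambda=L/\varepsilon.$$
The letters $c,C$ denote positive absolute constants.

For $y\in\Delta_k$, let $T(y)$ be the EOT plan for the cost $My$. It has positive entries, and $My+\varepsilon\log T(y)$ is orthogonal to $V$. By Pinsker's inequality, every $z\in\mathcal K$ satisfies
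$$\langle My,T(y)-z\rangle-\varepsilon\mathsf H(T(y))+\varepsilon\mathsf H(z)=-\varepsilon\,\mathrm{KL}(z\|T(y))\le-\tfrac\varepsilon2\|T(y)-z\|_1^2.\tag{1}$$
The stationary points of $F$ are the fixed points of $T$, and exact MD is the iteration $x_{j+1}=T(x_j)$.

**Concave costs.** We call $M$ *concave* if $d^{\mathsf T}Md\le0$ whenever the entries of $d$ sum to zero. CNT kernels have the form $\kappa_0(i,i')=|\varphi_i-\varphi_{i'}|^2$ and $\kappa_1(l,l')=|\chi_l-\chi_{l'}|^2$, with $\varphi$ and $\chi$ centered under $\mu_0$ and $\mu_1$. For $p=2$, the decomposition in [10] allows us to use the concave matrix
$$M_{(i,l),(i',l')}=-16\langle\varphi_i,\varphi_{i'}\rangle\langle\chi_l,\chi_{l'}\rangle-4|\varphi_i|^2|\chi_l|^2-4|\varphi_{i'}|^2|\chi_{l'}|^2.\tag{2}$$
This changes $F$ on $\mathcal K$ only by a constant.

**Sinkhorn iterations.** Given a log-kernel $q\in\mathbb R^k$ and a potential $\psi\in\mathbb R^{N_1}$, define
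$$x(q,\psi)_{il}=\mu_0(i)\frac{\mu_1(l)e^{q_{il}+\psi_l}}{\sum_{l'}\mu_1(l')e^{q_{il'}+\psi_{l'}}},\qquad S_q\psi=\psi+\log\frac{\mu_1}{\operatorname{col}x(q,\psi)},$$
where $\operatorname{col}$ gives the column sums. One application of $S_q$ is one Sinkhorn iteration. The limiting plan is $x^\star(q)$, so that $T(y)=x^\star(-My/\varepsilon)$. The marginal error is $v(q,\psi)=\|\operatorname{col}x(q,\psi)-\mu_1\|_1$.

**The covering number.** Call $q$ *adapted* to a partition of the columns if $|q_{il}-q_{il'}|\le1$ for all $i$ and all $l,l'$ in the same cell. Let $m$ be the least number of cells in a partition to which every $-My/\varepsilon$, $y\in\Delta_k$, is adapted.

We always have $m\le N_1$. Suppose the second space lies in the unit ball of $\mathbb R^d$, and the entries of $M$ are $O(L)$-Lipschitz in its points. Then $m=O_d(\lambda^d)$, whatever the number of points and their weights.

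## 3. Warm-started Sinkhorn iterations

Fix a partition with $m$ cells and an integer $n\ge1$, and put
$$\Lambda=120m,\qquad\gamma=11\Lambda^2/n.$$
We have not optimized the numerical constants.

**Proposition 1 (Stability in the marginal).** *If $q$ is adapted, then $\|x(q,\psi)-x^\star(q)\|_1\le\Lambda\,v(q,\psi)$ for every $\psi$.*

**Theorem 2 (Tracking).** *Let $q_0,q_1,\dots$ be any adapted log-kernels. Set $\psi_{-1}=0$ and $\psi_j=S_{q_j}^n\psi_{j-1}$. Then, for every $J$,*
$$\sum_{j=0}^J\|x(q_j,\psi_j)-x^\star(q_j)\|_1^2\le2\gamma\|q_0\|_\infty+\gamma^2\sum_{j=0}^{J-1}\|q_{j+1}-q_j\|_\infty^2.$$

The movement of the costs thus controls the errors in the plans, with a factor of order $m^2/n$. The theorem does not require the potentials to be near their optimal values.

## 4. Averaged Mirror Descent

We study the method of [16] with its EOT oracle replaced by $n$ Sinkhorn iterations.

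> **Algorithm 1 (Warm-started AMD).**
> **Input:** $x_0\in\Delta_k$, $\psi_{-1}\in\mathbb R^{N_1}$, budget $n\geq1$, steps $\alpha_j\in(0,1]$.
> **For** $j=0,1,\dots$
> 1. $q_j\gets-Mx_j/\varepsilon$;
> 2. $\psi_j\gets S_{q_j}^n\psi_{j-1}$ and $\tilde x_j\gets x(q_j,\psi_j)$;
> 3. $x_{j+1}\gets(1-\alpha_j)x_j+\alpha_j\tilde x_j$.

The initialization is *standard* if $x_0\in\mathcal K$ and the initial potentials vanish. In that case we put $D=\lambda+\mathrm{KL}(x_0\|\mu_0\otimes\mu_1)$. We measure progress by
$$\mathcal E_j=\|x_j-\tilde x_j\|_1^2+\|\tilde x_j-T(x_j)\|_1^2.$$
The first term is the criterion of [16]. Together, the two terms bound the true residual, since $\|x_j-T(x_j)\|_1^2\le2\mathcal E_j$.

### 4.1. Convergence under a constant step

**Theorem 3 (Convergence of Algorithm 1).** *Let $M$ be any symmetric matrix and $n\ge1$. Suppose that*
$$\alpha_j=\alpha\le c\,\min\Big\{\frac\varepsilon L,\ \frac{n\,\varepsilon^2}{m^2L^2}\Big\}.\tag{3}$$
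*From every initialization, $x_j$ converges to a stationary point of $F$ in $\mathcal K$. Under a standard initialization, $\sum_{j\geq0}\mathcal E_j\le CD/\alpha$, and hence $\min_{j<J}\mathcal E_j\le CD/(\alpha J)$.*

**Remark (Comparison with [16]).** A fixed budget $n\asymp\lambda m^2$ gives the same order of step and rate as the exact analysis in [16], with no error floor. It also gives convergence of the whole sequence. A smaller budget is compensated by a proportionally smaller step. From the product coupling, every $n\le\lambda m^2$ therefore reaches residual $\tau$ within $O(m^2\lambda^3/\tau^2)$ Sinkhorn iterations in total.

### 4.2. Convergence without tuning

An AdaGrad-type rule [23] removes the need to know the threshold.

**Theorem 4 (Parameter-free steps).** *Let $M$ be any symmetric matrix and $n\ge1$. Use a standard initialization and*
$$\alpha_j=\Big(1+\sum_{i\le j}\|x_i-\tilde x_i\|_1^2\Big)^{-1/2}.$$
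*Then $\inf_j\alpha_j\ge1/B$ and $\sum_{j\geq0}\mathcal E_j\le2B^2$, where $B=C(D+\lambda^2+\gamma^2\lambda^4)$.*

## 5. Mirror Descent

We now take $\alpha_j=1$. For CNT costs with exact solves, this is also the dual gradient method with unit step [10, 16].

**Theorem 5 (Concave costs).** *Suppose that $M$ is concave and $n\ge Cm^2L/\varepsilon$. From every initialization, Algorithm 1 with $\alpha_j=1$ converges to a stationary point. Under a standard initialization, $\sum_{j\geq0}\mathcal E_j\le CD$.*

For other costs, the iterates may alternate. The natural warm start is then the potential from two steps earlier.

**Theorem 6 (Arbitrary costs).** *Let $M$ be any symmetric matrix. Run MD either with exact solves, or with $\psi_j=S_{q_j}^n\psi_{j-2}$ and $n\ge Cm^2L^2/\varepsilon^2$. From every initialization, there are $x,y\in\mathcal K$ such that*
$$x_{2j}\to x,\qquad x_{2j+1}\to y,\qquad T(x)=y,\qquad T(y)=x.$$
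*They satisfy*
$$(x-y)^{\mathsf T}M(x-y)=\varepsilon\langle x-y,\log x-\log y\rangle.\tag{4}$$
*Under a standard initialization, $\sum_{j\ge1}\|x_{j+1}-x_{j-1}\|_1^2\le CD$.*

By (4), MD converges whenever $d^{\mathsf T}Md<\varepsilon\|d\|_1^2$ for all nonzero $d\in V$. The last bound explains the vanishing lag-two differences observed in [16].

The energy used in the proof is classical for synchronous neural networks [9, 15], and it is also the objective of co-optimal transport [19]. What we add is convergence of the iterates, including under a fixed inner budget.

## 6. Sharpness

Say that Algorithm 1 *fails* if $(x_j)$ does not converge for Lebesgue-almost every initialization in which $x_0$ has row sums $\mu_0$.

**Theorem 7 (Lower bounds).** *Let $N\ge10$, and let $\varepsilon$ be sufficiently small in terms of $N$. There are two instances with $p=2$, $N_0=N_1=N$ and $L\le C$ with the following properties. Each has exactly one stationary point, and exact MD converges to it from every start. Moreover, for all $n\geq1$ and all constant steps $\alpha\in(0,1]$:*

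*(a) On the first instance, Algorithm 1 fails whenever $\alpha\ge Cn\varepsilon^2/N^2$. Its kernels are symmetric, nonnegative and zero on the diagonal.*

*(b) On the second instance, Algorithm 1 fails whenever $\alpha\ge Cn\varepsilon/N^2$. It consists of planar point clouds with squared Euclidean costs, in the form (2).*

Since $m\le N$, part (a) matches the second term of (3). Part (b) with $\alpha=1$ matches Theorem 5.

**Remark (The first term of (3)).** Take uniform weights on $\{\pm1\}$, with $\kappa_0=\mathbf 1_{i\ne i'}$ and $\kappa_1=\mathbf 1_{l=l'}$. On plans $x_{il}=(1+u\,il)/4$, the potential $\psi=0$ is exact. For every $n$, the algorithm becomes
$$u\mapsto(1-\alpha)u-\alpha\tanh(u/\varepsilon).$$
The only fixed point is $0$, and it is repelling when $\alpha>2\varepsilon/(1+\varepsilon)$. Only the countably many orbits that land on $0$ then converge. Thus the first term of (3) is necessary as well.

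## 7. Proofs of main results

Define the convex function
$$\Psi(q,\psi)=\sum_i\mu_0(i)\log\sum_l\mu_1(l)e^{q_{il}+\psi_l}-\langle\mu_1,\psi\rangle.$$
With $x=x(q,\psi)$, its gradients are $\nabla_q\Psi=x$ and $\nabla_\psi\Psi=\operatorname{col}x-\mu_1$. Its optimality gap is
$$G(q,\psi)=\Psi(q,\psi)-\min\Psi(q,\cdot)=\mathrm{KL}(x^\star(q)\|x).$$
Write $\operatorname{osc}=\max-\min$. We use three standard facts, proved in the appendix:
$$\begin{gathered}G(q,S_q\psi)\le G(q,\psi)-\tfrac12v(q,\psi)^2,\qquad v(q,S_q\psi)\le v(q,\psi),\\ \operatorname{osc}(S_q\psi-S_q\psi')\le\operatorname{osc}(\psi-\psi').\end{gathered}\tag{5}$$

The derivative of $x(q,\psi)$ in $q$ is the symmetric operator
$$(\mathcal Jg)_{il}=x_{il}\Big(g_{il}-\sum_{l'}\frac{x_{il'}}{\mu_0(i)}g_{il'}\Big).$$
We identify $h\in\mathbb R^{N_1}$ with the matrix $(h_l)_{il}$, so $\mathcal Jh$ is also the derivative in $\psi$. We have
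$$(\operatorname{col}\mathcal Jh)_l=\sum_{l'}p_{ll'}(h_l-h_{l'}),\qquad p_{ll'}=\sum_i\frac{x_{il}x_{il'}}{\mu_0(i)}>0.\tag{6}$$
This Laplacian is invertible modulo constants. By Sinkhorn's scaling theorem and the implicit function theorem, $\psi$ modulo constants is a smooth function of $q$ and of the prescribed positive column sums.

The next lemma is a version of the usual Łojasiewicz argument [1]. Here and below, $C'$ may depend on the instance and the parameters.

**Lemma 8 (Finite length).** *Let $\Phi$ be real analytic near a compact subset of an affine space, and let $w_j$ lie in that subset, with $\Phi(w_j)\to\Phi_\infty$. Let $R_j\ge0$ be square summable. Suppose that, for all large $j$,*
$$\|\nabla\Phi(w_j)\|\le C'R_j,\qquad \tau_j:=\sum_{i\ge j}R_i^2\le C'\big(|\Phi(w_j)-\Phi_\infty|+R_j^2\big).$$
*Then $\sum_jR_j<\infty$.*

*Proof.* The Łojasiewicz gradient inequality and compactness give $\theta\in[\frac12,1)$ with $|\Phi(w_j)-\Phi_\infty|^\theta\le C'\|\nabla\Phi(w_j)\|$ for large $j$. Hence $\tau_j^\theta\le C'R_j$. Whenever $\tau_j>0$, it follows that
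$$R_j\le C'\frac{\tau_j-\tau_{j+1}}{\tau_j^\theta}\le\frac{C'}{1-\theta}\big(\tau_j^{1-\theta}-\tau_{j+1}^{1-\theta}\big).$$
The right side telescopes. ∎

### 7.1. Proof of Proposition 1

We show that, for every $\psi$ and $h$,
$$\|\mathcal Jh\|_1\le\Lambda\|\operatorname{col}\mathcal Jh\|_1.\tag{7}$$
The proposition follows by moving the column sums linearly to $\mu_1$ and integrating. Since $\|\mathcal Jh\|_1\le\sum_{l,l'}p_{ll'}|h_l-h_{l'}|$, it suffices to bound this sum.

For a level $t$, let $f_t(u,u')=|u-u'|$ if $t$ lies in the closed interval between $u$ and $u'$, and let $f_t(u,u')=0$ otherwise. Summing (6) over $A=\{h>t\}$ or $A=\{h\ge t\}$ gives
$$\sum_{l\in A,\,l'\notin A}p_{ll'}(h_l-h_{l'})\le\tfrac12\|\operatorname{col}\mathcal Jh\|_1.$$
Every pair with $f_t(h_l,h_{l'})>0$ is separated by one of these two sets. Counting ordered pairs,
$$\sum_{l,l'}p_{ll'}f_t(h_l,h_{l'})\le2\|\operatorname{col}\mathcal Jh\|_1.\tag{8}$$

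We now show that one level per cell accounts for all pairs. Put $b_l=\mu_1(l)e^{\psi_l}$. For each cell $I$, let $t_I$ be a median of $h$ on $I$ with weights $b$. Given cells $I,I'$, draw one index from each, independently and in proportion to $b$. Let $U,U'$ be the corresponding values of $h$, and write $t=t_I$, $t'=t_{I'}$. The median property gives
$$\mathbb Ef_t(U,U')\ge\tfrac12\mathbb E|U'-t|,\qquad\mathbb E|U'-t|\ge\tfrac12|t-t'|,$$
and the same inequalities with the roles exchanged. Therefore
$$\mathbb E|U-U'|\le\mathbb E|U-t'|+|t'-t|+\mathbb E|t-U'|\le4\,\mathbb E(f_t+f_{t'})(U,U').$$

As $q$ is adapted, $p_{ll'}/(b_lb_{l'})$ varies by a factor of at most $e^2$ on $I\times I'$. Summing over pairs of cells and using (8),
$$\sum_{l,l'}p_{ll'}|h_l-h_{l'}|\le8e^2\sum_I\sum_{l\in I,\,l'}p_{ll'}f_{t_I}(h_l,h_{l'})\le16e^2m\|\operatorname{col}\mathcal Jh\|_1.$$
Since $16e^2<120$, this proves (7). ∎

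### 7.2. Proof of Theorem 2

Consider one change of log-kernel from $q$ to $q'$, starting at $\psi$. Put $v=v(q,\psi)$ and $\rho=\Lambda\|q'-q\|_\infty$.

*A comparison potential.* Move the log-kernel along the segment from $q$ to $q'$, which consists of adapted matrices. Move the potential with it so that the column sums stay fixed, and let $\hat\psi$ be the endpoint. Along this path, $\operatorname{col}\mathcal J(\dot\psi+q'-q)=0$.

Given columns $l,l'$, choose $h$ with $\operatorname{col}\mathcal Jh=e_l-e_{l'}$. The symmetry of $\mathcal J$ and (7) give
$$\dot\psi_l-\dot\psi_{l'}=\langle\mathcal Jh,\dot\psi\rangle=-\langle\mathcal Jh,q'-q\rangle\le2\rho.$$
Thus $\operatorname{osc}(\hat\psi-\psi)\le2\rho$. The marginal error equals $v$ along the whole path, so Proposition 1 yields
$$\dot G=\langle x-x^\star,q'-q\rangle+\langle\operatorname{col}x-\mu_1,\dot\psi\rangle\le2\rho v.$$
Consequently,
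$$G(q',\hat\psi)\le G(q,\psi)+2\rho v\le G(q,\psi)+\tfrac n8v^2+\tfrac8n\rho^2.\tag{9}$$

*Comparison with the Sinkhorn iterates.* Write $S=S_{q'}$, and put
$$v_t=v(q',S^t\psi),\qquad g_t=G(q',S^t\psi)-G(q',\hat\psi).$$
Convexity and (5) imply
$$g_t\le G(q',S^t\psi)-G(q',S^t\hat\psi)\le\tfrac12v_t\operatorname{osc}(S^t\psi-S^t\hat\psi)\le\rho v_t.$$
Also $g_{t+1}\le g_t-v_t^2/2$. As in [6], $1/g_t$ increases by at least $1/(2\rho^2)$ per step while $g_t$ stays positive. Hence $g_t\le2\rho^2/t$.

For $n\ge2$, apply this at $t=\lfloor n/2\rfloor$. Each remaining step gains at least $v_n^2/2$, so
$$g_n\le\tfrac6n\rho^2-\tfrac n4v_n^2.\tag{10}$$
For $n=1$, the same bound follows from $g_1\le\rho v_0-v_0^2/2\le\rho^2-v_0^2/4$.

*Summation.* Define
$$\eta_j=\Lambda\,v(q_j,\psi_j),\qquad W_j=\frac{8\Lambda^2}nG(q_j,\psi_j)+\eta_j^2.$$
Adding (9) and (10) and multiplying by $8\Lambda^2/n$ gives
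$$W_{j+1}+\eta_{j+1}^2\le W_j+\gamma^2\|q_{j+1}-q_j\|_\infty^2.\tag{11}$$
This holds for any initial potential. Jensen's inequality gives $G(q_0,0)\le2\|q_0\|_\infty$. Hence, when $\psi_{-1}=0$, (5) implies
$$W_0+\eta_0^2\le2\gamma\|q_0\|_\infty.\tag{12}$$
By Proposition 1, $\eta_j$ bounds the error in the plan. Summing (11) completes the proof. ∎

### 7.3. Proof of Theorems 3 and 4

Both theorems use nonincreasing steps. Following [16], introduce the feasible sequence
$$z_{j+1}=(1-\alpha_j)z_j+\alpha_jT(x_j),$$
where $z_0\in\mathcal K$, and $z_0=x_0$ under a standard initialization. Put
$$d_j=\|T(x_j)-z_j\|_1,\qquad r_j=\|x_j-z_j\|_1,\qquad\delta_j=\|\tilde x_j-x_j\|_1.$$
Then $|\delta_j-d_j|\le r_j+\eta_j$ and $\mathcal E_j\le\delta_j^2+\eta_j^2$.

Let all sums run over $s\le j\le J$, and set $E=r_s^2+\sum\alpha_j\eta_j^2$. Convexity gives $r_{j+1}^2\le(1-\alpha_j)r_j^2+\alpha_j\eta_j^2$, and so $\sum\alpha_jr_j^2\le E$.

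By (1) and the convexity of $-\mathsf H$,
$$\begin{aligned}\frac{F(z_{j+1})-F(z_j)}\varepsilon&\le-\tfrac12\alpha_jd_j^2+\tfrac12\lambda\alpha_j^2d_j^2+\lambda\alpha_jr_jd_j\\&\le-\tfrac38\alpha_jd_j^2+\tfrac12\lambda\alpha_j^2d_j^2+2\lambda^2\alpha_jr_j^2.\end{aligned}\tag{13}$$
We also have $\sum\alpha_j\delta_j^2\le3\sum\alpha_jd_j^2+6E$ and $\sum\alpha_j^2d_j^2\le3\sum\alpha_j^2\delta_j^2+6E$. Summing (13) and using $\lambda\ge1$, we obtain
$$\sum\alpha_j\delta_j^2\le\frac8\varepsilon\big(F(z_s)-F(z_{J+1})\big)+12\lambda\sum\alpha_j^2\delta_j^2+46\lambda^2E.\tag{14}$$

Next, $\|q_{j+1}-q_j\|_\infty\le\lambda\alpha_j\delta_j$. Multiplying (11) by $\alpha_{j+1}\le\alpha_j$ and summing gives
$$E\le r_s^2+\alpha_s(W_s+\eta_s^2)+\gamma^2\lambda^2\sum\alpha_j^3\delta_j^2.\tag{15}$$
Under a standard initialization, $r_0=0$, $F(z_0)-\min F\le\varepsilon D$, and $W_0+\eta_0^2\le2\gamma\lambda$ by (12).

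*Constant steps.* Choose $c$ in (3) so that $\alpha\lambda\le1/48$ and $\alpha\gamma\lambda^2\le1/14$. Substitute (15) in (14). Each of the two terms in $\delta_j$ on the right is at most a quarter of the left side, so
$$\alpha\sum\delta_j^2\le\frac{16}\varepsilon\big(F(z_s)-F(z_{J+1})\big)+92\lambda^2\big(r_s^2+\alpha W_s+\alpha\eta_s^2\big).\tag{16}$$
Under a standard initialization with $s=0$, the right side is at most $30D$. Then (15) gives $\alpha\sum\eta_j^2\le31D$, which proves the stated bound.

For any initialization, (15) and (16) show that $R_j=d_j+r_j+\eta_j$ is square summable. By (13), $F(z_j)$ converges. We verify the two hypotheses of Lemma 8 for $F$ on the affine hull of $\mathcal K$.

The entries of $T(y)$ are bounded below uniformly in $y\in\Delta_k$. The same holds for $z_j$, $j\geq1$, since $z_j\ge\alpha T(x_{j-1})$. Modulo $V^\perp$,
$$\nabla F(z_j)=M(z_j-x_j)+\varepsilon\big(\log z_j-\log T(x_j)\big),$$
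which has norm at most $C'R_j$. For large $j$, we have $\mathrm{KL}(T(x_j)\|\tilde x_j)\le C'\eta_j^2$, so $W_j\le C'\eta_j^2$. Letting $J\to\infty$ in (15) and (16) now gives the tail bound.

Thus $\sum_j\|x_{j+1}-x_j\|_1\le\sum_jR_j<\infty$. The limit is a fixed point of $T$, because $\mathcal E_j\to0$. This proves Theorem 3.

*Parameter-free steps.* Take $s=0$. Comparison with $\int_1^\infty t^{-3/2}dt$ gives $\sum\alpha_j^3\delta_j^2\le2$. Also $\sum\alpha_j\delta_j^2\ge\alpha_J^{-1}-1$. By (15), $E\le2\gamma\lambda+2\gamma^2\lambda^2$. Using $12\lambda\alpha_j^2\le\alpha_j/2+72\lambda^2\alpha_j^3$ in (14), we find
$$\alpha_J^{-1}\le1+16D+288\lambda^2+92\lambda^2E\le B.$$
Hence $\sum\delta_j^2\le B^2$ and $\sum\eta_j^2\le BE\le B^2$ for every $J$. This proves Theorem 4. ∎

### 7.4. Proof of Theorem 5

Keep the preceding notation with $\alpha_j=1$, so that $r_{j+1}\le\eta_j$. On vectors of zero sum, $|d|_M^2=-d^{\mathsf T}Md$ defines a Euclidean seminorm with $|d|_M^2\le L\|d\|_1^2$. By (1) and Cauchy–Schwarz,
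$$F(z_{j+1})-F(z_j)\le-\tfrac\varepsilon2d_j^2-\tfrac14|z_{j+1}-z_j|_M^2+Lr_j^2.$$
Writing $A=F(z_s)-F(z_{J+1})$, we deduce
$$\sum d_j^2\le2A/\varepsilon+2\lambda E,\qquad\sum|x_{j+1}-x_j|_M^2\le12A+18LE.$$

Cauchy–Schwarz against differences of coordinate vectors gives $\operatorname{osc}(Md)\le2\sqrt L|d|_M$. Adding a constant to a log-kernel changes neither the iterates nor $G$. We may therefore replace the sup norm in (11) by half the oscillation, which yields
$$E\le r_s^2+W_s+\eta_s^2+12\gamma^2\lambda A/\varepsilon+18\gamma^2\lambda^2E.$$
Choose $C$ so that $\gamma\lambda\le1/6$. The last term is then at most $E/2$.

Under a standard initialization, this gives $E\le4D/(3\lambda)$ and $\sum d_j^2\le5D$, proving the stated bound. For any initialization, the same inequalities give square summability and the tail bound of Lemma 8. Convergence follows as in Section 7.3. ∎

### 7.5. Proof of Theorem 6

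Again let $z_{j+1}=T(x_j)$ and $r_j=\|x_j-z_j\|_1$, so that $r_{j+1}\le\eta_j$. For exact solves, set $\eta_j=W_j=\gamma=0$. Define
$$\Phi(x,y)=x^{\mathsf T}My-\varepsilon\mathsf H(x)-\varepsilon\mathsf H(y),\qquad\Phi_j=\Phi(z_j,z_{j+1}).$$
For $j\ge1$, now put $d_j=\|z_{j+1}-z_{j-1}\|_1$ and $\delta_j=\|x_{j+1}-x_{j-1}\|_1$. The symmetry of $\Phi$ and (1) give
$$\Phi_j-\Phi_{j-1}\le-\tfrac\varepsilon2d_j^2+Lr_jd_j\le-\tfrac\varepsilon4d_j^2+\varepsilon\lambda^2r_j^2.$$

Let $E=r_s^2+\sum_{j=s}^J\eta_j^2$. Since $|\delta_j-d_j|\le r_{j+1}+r_{j-1}$,
$$\sum_{j=s+1}^J\delta_j^2\le\frac{12}\varepsilon(\Phi_s-\Phi_J)+18\lambda^2E.$$
Applying (11) separately to the even and odd log-kernels gives
$$E\le r_s^2+W_s+\eta_s^2+W_{s+1}+\eta_{s+1}^2+\gamma^2\lambda^2\sum_{j=s+1}^J\delta_j^2.$$
Choose $C$ so that $\gamma\lambda^2\le1/6$. Then
$$\sum_{j=s+1}^J\delta_j^2\le\frac{24}\varepsilon(\Phi_s-\Phi_J)+36\lambda^2\big(r_s^2+W_s+\eta_s^2+W_{s+1}+\eta_{s+1}^2\big).$$
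Under a standard initialization, $\Phi_0\le\Phi(x_0,x_0)\le\min_{\mathcal K^2}\Phi+2\varepsilon D$. The sum is then at most $72D$.

For any initialization, apply Lemma 8 with $w_j=(z_j,z_{j+1})$ and
$$R_j=d_j+r_{j-1}+r_j+\eta_j+\eta_{j+1}.$$
The inequalities above show that $R_j$ is square summable and that $\Phi_j$ converges. With $W_j\le C'\eta_j^2$, they also give the tail bound. Modulo $V^\perp$, the partial gradients of $\Phi$ at $w_j$ are $M(z_{j+1}-x_{j-1})$ and $M(z_j-x_j)$. Both have norm at most $C'R_j$.

Hence $\sum_j\delta_j<\infty$, and the even and odd subsequences converge. Their limits satisfy $T(x)=y$ and $T(y)=x$. Subtracting the two optimality conditions and pairing with $x-y$ gives (4). ∎

### 7.6. Proof of Theorem 7

We first give a criterion for failure. Let $\bar x$ be a stationary point, and evaluate $\mathcal J$ there. Let $Z$ be the space of matrices with zero row sums, with inner product
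$$\langle d,d'\rangle_{\bar x}=\sum_{i,l} d_{il}d'_{il}/\bar x_{il}.$$
Define $\Gamma:Z\to L^2(\mu_1)$ by $\Gamma d=\operatorname{col}d/\mu_1$. Then $\Gamma^*h=\mathcal Jh$, $\ker\Gamma=V$, and $\|\Gamma\|\le1$ by Cauchy–Schwarz. Call $d$ *slow* if it lies in the span of the eigenvectors of $\Gamma^*\Gamma$ with eigenvalues at most $\alpha/(2n)$.

**Lemma 9 (Instability).** *Suppose that $\bar x$ is the only stationary point and is an invertible matrix. If a slow $d$ satisfies $-d^{\mathsf T}Md>6\varepsilon\|d\|_{\bar x}^2$, then Algorithm 1 fails.*

*Proof.* **An unstable eigenvalue.** The operator $Q=-\mathcal JM/\varepsilon$ is self-adjoint on $Z$, with $\langle d,Qd\rangle_{\bar x}=-d^{\mathsf T}Md/\varepsilon$. A linearized Sinkhorn iteration multiplies the perturbation of the plan by $I-\Gamma^*\Gamma$. Put $\Sigma=(I-\Gamma^*\Gamma)^n$.

Let $u$ be the perturbation of $x_j$, and let $g$ be the image under $\Gamma^*$ of the perturbation of $\psi_{j-1}$. The linearized algorithm is
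$$\tilde u=\Sigma(Qu+g),\qquad u^+=(1-\alpha)u+\alpha\tilde u,\qquad g^+=\tilde u-Qu.$$
For $\zeta>1$, let $\Theta_\zeta=(\zeta-1)\Sigma(\zeta-\Sigma)^{-1}$, whose spectrum lies in $[0,1]$. Suppose that
$$\Theta_\zeta Qu=\big(1+(\zeta-1)/\alpha\big)u,\qquad u\ne0.\tag{17}$$
Then $g=(\zeta-\Sigma)^{-1}(\Sigma-I)Qu$ lies in the range of $\Gamma^*$. Substitution shows that $(u,g)$ is an eigenvector with eigenvalue $\zeta$.

On slow vectors, $\Sigma\succeq1-\alpha/2$, so $\Theta_{1+\alpha}\succeq1/3$ there. By hypothesis, the largest eigenvalue of $\Theta_\zeta^{1/2}Q\Theta_\zeta^{1/2}$ therefore exceeds $2$ at $\zeta=1+\alpha$. This eigenvalue is continuous and bounded in $\zeta$. It must equal $1+(\zeta-1)/\alpha$ for some $\zeta>1+\alpha$, which gives (17).

**Preimages of null sets.** Extend the algorithm analytically to all real matrices with row sums $\mu_0$. Take $\psi$ modulo constants and $x$ modulo $\ker Q$. This is legitimate because $\ker Q$ consists of the $d\in Z$ for which $Md$ is constant along each row. The unstable eigenvector survives in the quotient, since $Qu\ne0$.

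One step is the composition of two analytic maps. The first updates $\psi$. Its Jacobian is nonsingular at the fixed point, because
$$D_\psi S=\operatorname{diag}(\mu_1)^{-1}\bar x^{\mathsf T}\operatorname{diag}(\mu_0)^{-1}\bar x.$$
The second updates $x$, with derivative $(1-\alpha)I+\alpha Q$ in $x$, where $Q$ is evaluated at the current plan. If $\alpha=1$, this is invertible on the quotient by self-adjointness. If $\alpha<1$, it is invertible when one coordinate of $\psi$ is large, since $\mathcal J$ then tends to zero.

Both Jacobian determinants are thus nonzero almost everywhere. Preimages of null sets are therefore null.

**Almost every orbit.** We follow the usual stable manifold argument [12]. Split the state space into the unstable subspace and its spectral complement, with norms adapted to the linearization. Consider two distinct orbits that stay in a sufficiently small neighborhood of the fixed point. If the unstable part of their difference dominates the other part, it continues to dominate and grows geometrically, which is impossible.

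The points whose orbits stay in the neighborhood therefore lie on a Lipschitz graph over the complement. This graph is null, and so is the union of its iterated preimages.

Finally, suppose that $x_j$ converges. The maps $S_q$ are strict contractions for $\operatorname{osc}$, uniformly over bounded $q$ [8]. Hence $\psi_j$ converges modulo constants, and the limiting state is the unique fixed point. The initialization must then belong to the null set just described. ∎

**The instances.** Each space consists of two heavy ends joined by a chain of light points. Use nodes $0,\dots,\ell$ on both sides, with $\ell\ge8$. Set
$$t_0=0,\quad t_\ell=3,\quad a_0=a_\ell=0,\qquad t_i=1+i/\ell,\quad a_i=(-1)^i\quad(0<i<\ell).$$
Define a probability matrix $x^\circ$ by
$$x^\circ_{\ell\ell}=\tfrac1{100},\qquad x^\circ_{ii}=w\quad(0<i<\ell),\qquad x^\circ_{i,i+1}=w\quad(0\le i<\ell),$$
with the remaining mass at $(0,0)$. Its marginals are $\mu_0$ and $\mu_1$. Define $d^\circ\in Z$ by $d^\circ_{ii}=1$ and $d^\circ_{i,i+1}=-1$ for $0\le i<\ell$, with all other entries zero. Then
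$$a^{\mathsf T}d^\circ a=2\ell-3,\qquad a^{\mathsf T}x^\circ a=w.$$

For part (a), take $\ell=N-2$ and $w=100\varepsilon^2/\ell$. Replace node $0$ on each side by two twins, and divide the entries of $x^\circ$ and $d^\circ$ equally among the copies. Let $\sigma=\pm1$ on the twins and $\sigma=0$ elsewhere. Both kernels are
$$K(i,i')=(t_i-t_{i'})^2-a_i\sigma_{i'}-\sigma_ia_{i'}.$$
This kernel is nonnegative and vanishes on the diagonal. It satisfies $K\sigma=-2a$ and $\sigma^{\mathsf T}K\sigma=0$. For $e=\sigma\sigma^{\mathsf T}/4\in V$, it follows that
$$e^{\mathsf T}Md=-4\,a^{\mathsf T}d\,a\quad\text{for every matrix }d.\tag{18}$$

For part (b), take $\ell=N-1$ and $w=2\varepsilon/\ell$. Let $K$ be the squared distance between the points $(t_i,a_i)\in\mathbb R^2$.

In both cases $L\le C$. Below, $\varepsilon\to0$ with $\ell$ fixed, and *negligible* means $O(e^{-b/\varepsilon})$ for some $b=b(\ell)>0$.

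**Step 1: Locating the plans.** Let $y=T(y')$ with $y'\in\mathcal K$, and let $x=T(y)$. Modulo $V^\perp$, the cost $My$ equals $-4KyK$, and likewise for $y'$.

In part (a), the light nodes have total mass $O(\varepsilon^2)$. Since $K\sigma=-2a$, the twin rows of $My'$ differ by a constant plus $O(\varepsilon^2)$. The twin rows of $y$ therefore agree up to factors $1+O(\varepsilon)$. The same holds for its twin columns.

Merge the twins to obtain $\hat y$, and put $\hat y=y$ in part (b). In both cases,
$$(KyK)_{il}=\sum_{u,u'\in\{0,\ell\}}k_i(u)\,\hat y_{uu'}\,k_l(u')+o(1),$$
where $k_i(u)=(t_i-t_u)^2$ in part (a), and $k_i(u)=(t_i-t_u)^2+a_i^2$ in part (b). The definitions give
$$k_{i+1}(0)-k_i(0)>0,\qquad|k_{i+1}(\ell)-k_i(\ell)|\le5\big(k_{i+1}(0)-k_i(0)\big).$$
We have $\hat y_{00}\ge0.98-o(1)$, and the other three weights total at most $0.02+o(1)$. Since $0.98>25\cdot0.02$, all mixed differences of $KyK$ between distinct nodes are bounded below by a positive constant depending on $\ell$.

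Thus $x_{il'}x_{i'l}$ is negligible whenever $i<i'$ and $l<l'$. For each $i,l$, one of the blocks $\{\le i\}\times\{>l\}$ and $\{>i\}\times\{\le l\}$ has negligible mass. Up to a negligible error, the mass of $\{\le i\}\times\{\le l\}$ is therefore $\min\{\mu_0(\le i),\mu_1(\le l)\}$. This is exactly its mass under $x^\circ$.

After merging twins, $x-x^\circ$ is thus negligible. Before merging, $x=(1+o(1))x^\circ$ on the support of $x^\circ$, and $x$ is negligible elsewhere.

**Step 2: Uniqueness and invertibility.** Suppose that $x,y$ are both stationary, or form a two-cycle. Step 1 applies to both. With $d=x-y$, their optimality conditions give
$$|d^{\mathsf T}Md|=\varepsilon\langle d,\log x-\log y\rangle\ge\varepsilon P,\qquad P=\sum_{i,l}\frac{d_{il}^2}{\max(x_{il},y_{il})}.$$

Let $U$ consist of the elements of $V$ supported on the support of $x^\circ$. In part (b), this support is a tree, so $U=\{0\}$. In part (a), it becomes a tree when the twin rows are merged, so every element of $U$ has the form $\sigma h^{\mathsf T}$. As $\sigma^{\mathsf T}K\sigma=0$, the form $M$ vanishes on $U\times U$ in both cases.

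The distance from $d$ to $U$ is at most a constant depending on $\ell$ times the norm of the entries of $d$ outside that support. It is therefore a negligible multiple of $\sqrt P$. Since $\|d\|_2\le\sqrt P$, the quantity $|d^{\mathsf T}Md|$ is a negligible multiple of $P$. This forces $d=0$ for small $\varepsilon$.

The minimizer $\bar x$ is thus the only stationary point, and there is no proper two-cycle. By Theorem 6, exact MD converges to $\bar x$.

Up to negligible entries, $\bar x$ is block upper triangular. Its diagonal blocks are the block of node $0$, followed by $w,\dots,w,1/100$. In part (a), the first block has entries of order one. By (18), its logarithmic cross-ratio is
$$4\langle e,\log\bar x\rangle=\frac{16\,a^{\mathsf T}\bar xa}\varepsilon=(16+o(1))\frac w\varepsilon.$$
In both cases $|\det\bar x|$ is therefore bounded below by a power of $\varepsilon$, so $\bar x$ is invertible.

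**Step 3: A slow direction.** Suppose that $\alpha/(2n)\ge Aw/\ell$, where $A$ is an absolute constant to be chosen. Decompose $d^\circ=d^{\rm s}+d^{\rm f}$, with $d^{\rm s}$ slow and $d^{\rm f}$ orthogonal to the slow vectors. By Step 1,
$$\|d^{\rm s}\|_{\bar x}^2\le\|d^\circ\|_{\bar x}^2\le3\ell/w.$$

The function $\Gamma d^\circ$ vanishes on the light nodes and is bounded by $100$ at the ends. Let $h$ interpolate its end values linearly in the node index. Then $\|\Gamma d^\circ-h\|_{L^2(\mu_1)}=o(1)$, and
$$\|\Gamma^*h\|_{\bar x}^2\le\sum_{i,l}\bar x_{il}(h_l-h_i)^2\le Cw/\ell.$$
Now $\Gamma d^{\rm f}$ is the projection of $\Gamma d^\circ$ on the eigenspaces of $\Gamma\Gamma^*$ with eigenvalues above $\alpha/(2n)$. Hence
$$\|\Gamma d^{\rm f}\|_{L^2(\mu_1)}\le\sqrt{C/A}+o(1),$$
uniformly in $\alpha$ and $n$. Since $d^{\rm f}$ lies in the range of $\Gamma^*$, (7) with singleton cells gives
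$$\|d^{\rm f}\|_1\le120N\big(\sqrt{C/A}+o(1)\big)\le\ell/2$$
for a sufficiently large absolute $A$. Consequently, $a^{\mathsf T}d^{\rm s}a\ge\ell+1$ and $\|d^{\rm s}\|_1\le3\ell$.

In part (a), put $\xi=\ell/(10\varepsilon)$, so that $\xi^2=\ell/w$. The vector $d=d^{\rm s}+\xi e$ is slow, because $e\in V$. Since $\|e\|_{\bar x}^2\le2$, we have $\|d\|_{\bar x}^2\le10\xi^2$. By (18),
$$-d^{\mathsf T}Md\ge8\xi\ell-9L\ell^2=(80-o(1))\,\varepsilon\xi^2>6\varepsilon\|d\|_{\bar x}^2.$$

In part (b), take $d=d^{\rm s}$. Centering changes $a$ by $o(1)$, so (2) gives
$$-d^{\mathsf T}Md\ge16\ell^2>9\ell^2\ge6\varepsilon\|d\|_{\bar x}^2.$$

Lemma 9 applies in both cases. Substituting the two values of $w$ in $\alpha\ge2Anw/\ell$ gives the stated thresholds. ∎

## 8. Conclusion

A fixed number of warm-started Sinkhorn iterations per step is enough to reach exact stationary points of the EGW problem. We determined the necessary relation between step and budget for AMD with arbitrary costs, and the necessary budget for MD with concave costs. We also showed that every orbit of exact MD converges to a fixed point or a two-cycle. Theorem 2 assumes nothing about how the costs are generated, so it can be used for other methods built on successive EOT problems.

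The thresholds are worst-case statements. The counterexamples use nonuniform weights and a regularization that is small relative to the number of points. They cover almost every initialization, which need not include the product coupling with zero potentials. It remains to find geometric conditions under which $m$ can be replaced by a much smaller quantity.

## Appendix A. Sinkhorn's algorithm

We prove the three facts in (5); see also [2, 6]. Let $x=x(q,\psi)$, and let $x'$ be obtained by rescaling its columns to have sums $\mu_1$. Denote the row sums of $x'$ by $\mu'$. Direct substitution gives
$$\Psi(q,\psi)-\Psi(q,S_q\psi)=\mathrm{KL}(\mu_1\|\operatorname{col}x)+\mathrm{KL}(\mu_0\|\mu').$$
Pinsker's inequality gives the first fact.

The plan $x''=x(q,S_q\psi)$ is obtained by rescaling the rows of $x'$. The second fact follows from
$$v(q,S_q\psi)\le\|x''-x'\|_1=\|\mu_0-\mu'\|_1\le\|x-x'\|_1=v(q,\psi).$$

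Finally,
$$(S_q\psi)_l=-\log\sum_i\frac{\mu_0(i)e^{q_{il}}}{\sum_{l'}\mu_1(l')e^{q_{il'}+\psi_{l'}}}.$$
This map preserves the coordinatewise order and commutes with the addition of constants, which gives the third fact. ∎
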